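# Social preferences and moral concerns: What else can drive consistent play in symmetric games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rejections in the Ultimatum Game have been explained by adding a Kantian moral concern to social preferences. We show that this combination follows from consistency. An individual chooses in every finite symmetric game with lotteries over money, given any belief about others. We assume that labels are irrelevant, that choices obey the weak axiom when unused strategies are deleted, that paying one of two games at random does not distort play, and that choices are continuous. With two players, these conditions hold if and only if she maximizes an expected social preference plus a valuation of what would happen if both players used her strategy. Both terms are identified, and either may vanish. We also give the representation for any number of players. Barring complete indifference, three further conditions single out *homo moralis*, with one degree of morality for all group sizes. In two-stage games with role uncertainty, a consistent individual who is not an impartial dictator is reciprocal if and only if she has a moral concern.

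**JEL codes**: C72, C78, D01, D64, D91

## 1 Introduction

People who bargain over a surplus often prefer no agreement to a small share. The standard evidence comes from the Ultimatum Game (UG), in which a *proposer* suggests a split and a *responder* either takes it or leaves both players empty-handed (Güth et al., 1982). Low offers are often turned down. This happens less often when a random device generates them (Blount, 1995) or when the proposer had nothing fairer to offer (Falk et al., 2003).

Juan-Bartroli and Rivero-Wildemauwe (2025), henceforth JR, study rejections with a utility function that has two parts. One is a social preference over the payoffs that the players receive. The other is a moral concern based on universalization: the individual values what would happen if her opponent used her own strategy. JR conclude that spite drives rejections and that morality amplifies it. Like the estimates on which it builds (van Leeuwen and Alger, 2024), this conclusion is conditional on a list of motives and on their functional forms. Why these two motives, and why their sum? Does the verdict survive when the motives are defined by behavior instead of by parameters?

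In this paper, we answer these questions without assuming a utility function. Our primitive is what an individual chooses in each finite symmetric game, for each belief about others. As in JR, beliefs need not be correct, and role uncertainty makes games such as the UG symmetric. We call her *consistent* if four conditions hold. The names of strategies do not matter. Deleting strategies that nobody uses does not alter her choice. Her play in a game is unchanged when that game or another is drawn at random for payment. Finally, her choices are continuous. None of these conditions mentions morality or a counterfactual, and a money maximizer satisfies them all.

**Results:** Our main result characterizes consistent behavior for any number of players (Proposition 1). With two players, an individual is consistent if and only if she maximizes the sum of an expected social preference and a universalization term. Both are unique up to normalization. Hence the two kinds of motives in JR exhaust the possibilities. With more players, there is one term for each way in which groups of players could act alike.

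Second, we derive *homo moralis* preferences from choice (Proposition 2). We add three conditions, again satisfied by a money maximizer, and rule out complete indifference. The individual must then act as if each other player independently copied her with some probability $\kappa$, the same in groups of every size.

Third, we return to rejections in two-stage games with role uncertainty. Unless she is an impartial dictator, a consistent individual reacts to the proposer's having had a choice if and only if she has a moral concern (Corollary 3). In particular, within consistent behavior, morality is necessary for rejecting an offer that one considers possible and would strictly prefer to accept from a random device (Corollary 4).

**Types of punishers:** These results change the reading of JR's estimates. At the point estimates, one of their two punishing types accepts every low offer that the proposer was forced to make. So does their representative individual. No outcome-based expected utility can reproduce the replies of either.

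**Related literature:** Universalization preferences have evolutionary foundations (Bergstrom, 1995; Alger and Weibull, 2013, 2016), as does their combination with altruism or spite (Alger et al., 2020). The closest axiomatic work is Salonia (2024). He characterizes preferences that combine subjective expected utility with universalization, by confining independence to actions that are universalized equivalently. A later version identifies the individual's own notion of acting alike. His approach covers asymmetric games, which ours does not. Daley and Sadowski (2017) characterize magical thinking from behavior across prisoner's dilemmas. These papers provide axioms suited to a given motive. We ask which motives general consistency conditions leave open, and find the complete list for every group size.

Our conditions have familiar ancestors. Gilboa and Schmeidler (2003) also take belief-dependent choice as the primitive. Brandl and Brandt (2024) and Sandomirskiy et al. (2026) characterize equilibrium concepts by combining games. They assume that players respond to dominance in given payoffs, which excludes the motive studied here. Our proof borrows the device of averaging over permutations from Chernoff (1954), Milnor (1954) and Brandl and Brandt (2024). Its additivity step is a mixture-space argument, as in Anscombe and Aumann (1963). Similar linear forms arise under weak selection in biology (Tarnita et al., 2009; McAvoy and Hauert, 2016).

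Finally, reciprocity is usually modeled as a separate motive (Rabin, 1993; Segal and Sobel, 2007; Çelen et al., 2017). That universalization ties a person's reply to her own offer is already visible in van Leeuwen and Alger (2024) and in JR. We show that it is the only channel for reciprocity that consistency allows.

**Outline:** Section 2 sets up the framework. Section 3 states the results. Section 4 applies them to JR's estimates, and Section 5 concludes. Appendix A contains the proofs.

## 2 Theoretical Framework

### 2.1 Games

There are $n\ge 2$ players. An *allocation* is a vector $m\in\mathbb R_+^n$ of monetary payments, and a *lottery* is a finitely supported distribution over allocations. We extend any function $u$ on allocations to lotteries, and to finitely supported signed measures, by $u(\xi)=\sum_m\xi(m)u(m)$. A permutation $\sigma$ of the players reorders allocations and strategy profiles, and acts on lotteries accordingly. A point mass is denoted by $\delta$.

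A *game* $G=(S,g)$ consists of a finite nonempty strategy set $S$ and a lottery $g(s)$ for each profile $s\in S^n$. All games are symmetric: $g(\sigma s)=\sigma g(s)$. The individual is player 1. A *belief* is a distribution $\mu$ on $S$, from which she thinks that the others' strategies are drawn independently. We call it *rational-valued* if its probabilities are rational numbers. A *choice rule* assigns a nonempty set $C(G,\mu)\subseteq S$ to every game and belief.

We use two operations on games. The *restriction* $G|T$ keeps only the strategies in $T\subseteq S$. The *compound* $\lambda G\oplus(1-\lambda)G'$, with $\lambda\in(0,1)$, has strategy set $S\times S'$ and outcomes $\lambda g(s)+(1-\lambda)g'(s')$. That is, everyone submits a strategy for each game, and one game is drawn for payment.

Our application concerns *two-stage games*, where $n=2$. The proposer selects an offer $o$ from a finite set. The responder selects a reply $\rho$ from a finite set that may depend on $o$. The result is a lottery $z(o,\rho)$, with the responder's payment listed first. Roles are assigned by a fair coin, so a strategy $x$ specifies an offer $o_x$ and a reply $\rho_x(o)$ to each offer. If $\sigma$ swaps the two payments,

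$$g(x,y)=\tfrac12\,z\big(o_y,\rho_x(o_y)\big)+\tfrac12\,\sigma z\big(o_x,\rho_y(o_x)\big). \tag{1}$$

In the UG with pie $w>0$, accepting an offer $t$ gives $(t,w-t)$ and rejecting it gives $(0,0)$. Unlike JR, we do not restrict replies to threshold rules. A two-stage game with a single offer is a dictator game with role uncertainty, and we call that offer *forced*.

### 2.2 Consistency

**Assumption 1** (*Neutrality*). Renaming the strategies in a game and in the belief renames the chosen strategies in the same way.

Thus only monetary consequences and beliefs about strategies matter. This excludes framing effects and intrinsic costs of particular actions.

**Assumption 2** (*Irrelevance of unused strategies*). If $\operatorname{supp}\mu\subseteq T\subseteq S$ and $T\cap C(G,\mu)\neq\emptyset$, then $C(G|T,\mu)=T\cap C(G,\mu)$.

This is Arrow's (1959) form of the weak axiom of revealed preference. It applies only to deleting strategies that others are believed not to use.

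**Assumption 3** (*Isolation*). If $\eta$ is a belief on $S\times S'$ with marginals $\mu$ and $\mu'$, then
$$C\big(\lambda G\oplus(1-\lambda)G',\eta\big)=C(G,\mu)\times C(G',\mu').$$

An experimenter relies on this when she pays one task at random and analyzes each task separately (see Azrieli et al., 2018).

**Assumption 4** (*Continuity*). Fix $S$, a strategy $x\in S$, and a finite set of allocations. Among games with lotteries supported in that set, the pairs $(g,\mu)$ at which $x$ is chosen form a closed set.

A choice rule is *consistent* if it satisfies Assumptions 1–4. These conditions have content. Maximizing one's worst-case expected payment violates Assumption 2. Maximizing the smallest of the players' expected payments violates Assumption 3. Using others' payments only to break ties violates Assumption 4.

## 3 Theoretical Results

Section 3.1 determines which features of a strategy can affect choice. Section 3.2 characterizes consistent rules, and Section 3.3 derives *homo moralis*. Section 3.4 turns to rejections.

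### 3.1 Preliminary Analysis

We write $x^k$ for $k$ consecutive copies of $x$.

**Definition 1** (*Scenario*). A scenario is a list $\tau=(k_0;k_1,\dots,k_r)$ of positive integers that sum to $n$, with $r\ge0$ and $k_1\ge\dots\ge k_r$. It divides the players into consecutive blocks of these sizes. We let $H_\tau$ be the group of permutations that map the first block onto itself and every block onto a block.

**Definition 2** (*Prospect*). Let $Y_1,Y_2,\dots$ be independent draws from $\mu$, and set
$$g_\tau(x,\mu)=\mathbb E\,g\big(x^{k_0},Y_1^{k_1},\dots,Y_r^{k_r}\big).$$
The prospect of $x$ is the list $\Phi(x,\mu)=(g_\tau(x,\mu))_\tau$.

In scenario $\tau$, the players in each block act alike, and those in the individual's block use her strategy. The lottery $g_\tau(x,\mu)$ is invariant under $H_\tau$. Only the scenario $(1;1,\dots,1)$ describes what she expects to happen.

Lemma 1 shows that duplicating strategies has no effect.

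**Lemma 1.** *Suppose that Assumptions 1–3 hold. Let $\varphi:S'\to S$ be onto, let $g'(s_1,\dots,s_n)=g(\varphi s_1,\dots,\varphi s_n)$, and let $\mu$ be the image of $\mu'$ under $\varphi$. Then $x\in C(G',\mu')$ if and only if $\varphi x\in C(G,\mu)$.*

Lemma 2 is the central step.

**Lemma 2.** *Suppose that Assumptions 1–3 hold and that $\mu$ is rational-valued. If $\Phi(a,\mu)=\Phi(b,\mu)$, then $a\in C(G,\mu)$ if and only if $b\in C(G,\mu)$.*

To see why, take two players. Once unused strategies are deleted, two things besides the prospects could favor $a$ over $b$. The first is which opponent is associated with which outcome. Compounding the game with reshuffled copies of itself erases this information. The second is what happens when $a$ meets $b$. If this decided the matter, we could arrange three strategies in a cycle, each beating the next, and nothing could be chosen.

No such argument removes what happens when $a$ meets $a$. In a symmetric game, any strategy available to the individual is also available to her opponent.

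### 3.2 The utility function

**Proposition 1.** *Fix $n\ge2$. A choice rule is consistent if and only if there are $H_\tau$-invariant real functions $u_\tau$ on allocations, one for each scenario, such that in every game and for every belief*
$$C(G,\mu)=\arg\max_{x\in S}U(x,\mu),\qquad U(x,\mu)=\sum_\tau u_\tau\big(g_\tau(x,\mu)\big). \tag{2}$$
*These functions are unique up to a common positive factor and additive constants.*

*In particular, for $n=2$ the consistent rules are exactly those that maximize*
$$U(x,\mu)=\sum_{y\in S}\mu(y)\,A\big(g(x,y)\big)+K\big(g(x,x)\big) \tag{3}$$
*for some functions $A$ and $K$ with $K(m_1,m_2)=K(m_2,m_1)$.*

We call $A$ the individual's *social preference*. We say that she has a *moral concern* if $K$ is not constant. Consistency does not restrict the shape of $A$, or of $K$ beyond symmetry. It does imply that the two terms are added, that utility is linear in beliefs, and that the same functions apply in all games.

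Let $v$ be a strictly increasing utility of money with $v(0)=0$. Three cases of (3) are familiar:

- **Outcome-based individual:** $K$ is constant. This includes self-interest, and the preferences of Fehr and Schmidt (1999) applied to realized payoffs.
- **Homo moralis:** $A=(1-\kappa)v(m_1)$ and $2K=\kappa[v(m_1)+v(m_2)]$.
- **The individual in JR:** $K$ is as for *homo moralis*, and $A$ also includes inequity aversion (see Section 4).

With three players, the scenarios correspond to the profiles $(x,Y_1,Y_2)$, $(x,x,Y_1)$, $(x,x,x)$ and $(x,Y_1,Y_1)$. The last has no counterpart in *homo moralis* preferences. The individual asks how her strategy would fare if someone else's behavior were universalized among the others.

Continuity plays no role in finite data.

**Corollary 1.** *Suppose that chosen sets are observed in finitely many $n$-player games, with rational-valued beliefs. The data agree with some rule satisfying Assumptions 1–3 if and only if they agree with some utility function (2).*

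The latter is a system of linear inequalities in the values of the $u_\tau$. If it has no solution, adding motives cannot help unless one of Assumptions 1–3 is abandoned.

### 3.3 Homo moralis

Applications with many players often assume that each other player copies the individual independently with probability $\kappa$ (e.g., Fosgerau and Weibull, 2026). We now derive this specification. Fix $v$ as above, and let $\pi(s)$ be the expectation of $v(m_1)$ under $g(s)$. Her material payoff when $j$ others copy her is
$$\pi_j(x,\mu)=\mathbb E\,\pi\big(x^{j+1},Y_1,\dots,Y_{n-1-j}\big),\qquad j=0,\dots,n-1.$$

**Assumption 5** (*Mixing*). Suppose that $\bar y\in S$ is the mixture $\mu$, in the sense that $g(\bar y,\cdot)=\sum_y\mu(y)g(y,\cdot)$. Then $C(G,\delta_{\bar y})=C(G,\mu)$.

It makes no difference to her whether others vary in their strategies or all randomize with the same frequencies.

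**Assumption 6** (*Monotonicity*). Let $G$ and $G'$ have the same strategy set, and let $x\in C(G,\mu)$. If $\pi'(s)\ge\pi(s)$ whenever $s_1=x$, and $\pi'(s)\le\pi(s)$ whenever $s_1\ne x$, then $x\in C(G',\mu)$.

A strategy remains chosen when it pays more and its rivals pay less.

The last condition links group sizes. Given an $n$-player game $G$, let $G^+$ be the following game with $n+1$ players and strategy set $S\times\{0,1\}$. One player, drawn uniformly, becomes an outsider and receives zero. If the outsider's second coordinate is 1, the others play $G$ with their first coordinates. Otherwise everyone receives zero.

**Assumption 7** (*Irrelevance of outsiders*). Let $\nu$ be a distribution on $\{0,1\}$ with $\nu(1)>0$. If $(x,1)\in C(G^+,\mu\otimes\nu)$, then $x\in C(G,\mu)$.

The chance that an outsider cancels a game does not alter how she plays it.

**Proposition 2.** *Suppose that, for each group size considered, the choice rule is consistent and does not always choose every strategy.*

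*(i) For fixed $n$, Assumptions 5 and 6 hold if and only if the individual maximizes $\sum_j\omega_j\pi_j(x,\mu)$ for some probability vector $\omega$. For $n=2$, Assumption 5 is redundant.*

*(ii) If the rule is defined for all $n\ge2$, Assumptions 5–7 hold if and only if there is a single $\kappa\in[0,1]$ such that, for every $n$, she maximizes*
$$\sum_{j=0}^{n-1}\binom{n-1}{j}\kappa^j(1-\kappa)^{n-1-j}\,\pi_j(x,\mu).$$

Part (i) gives the class that Alger and Weibull (2016) obtain from evolutionary stability. Here it arises from one individual's choices, with no matching process. Selfishness is the case $\kappa=0$, and none of the seven assumptions singles it out.

### 3.4 Relation with experimental results

From now on, $n=2$ and the individual is consistent. In a two-stage game, let $p(o)$ be the probability that she assigns to receiving offer $o$. Define
$$D=A+2K.$$

**Corollary 2.** *Let $x$ be chosen in a two-stage game. Its reply to any offer $o\ne o_x$ with $p(o)>0$ maximizes $A$. Its reply to $o_x$ maximizes $p(o_x)A+2K$. If the offer is forced, or is drawn by a random device, the chosen replies are those that maximize $D$.*

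Dictator games with role uncertainty therefore reveal $D$, which mixes the two motives. The social preference $A$ shows itself after an offer that the individual would not have made, because that offer never arises when her strategy is universalized.

**Definition 3** (*Reciprocity*). The individual is *reciprocal* if, for some two-stage game and belief, a chosen strategy replies to an offer $o$ with $p(o)>0$ in a way that she would not choose if $o$ were forced. She is an *impartial dictator* if $D(m_1,m_2)=D(m_2,m_1)$ for all allocations.

**Corollary 3.** *A consistent individual who is not an impartial dictator is reciprocal if and only if she has a moral concern. Her replies in two-stage games identify $A$ and $K$, up to the normalization in Proposition 1.*

The findings of Blount (1995) and Falk et al. (2003) are usually taken as evidence of a separate taste for reciprocity. Suppose that subjects are consistent and, as JR argue, reason as if roles were uncertain. Corollary 3 then makes the same findings evidence of universalization.

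This explanation can be refuted without estimating anything. By Corollary 2, her ranking of replies to an offer that she considers possible, but does not make, cannot depend on which other offers are available. Models that measure kindness against unused alternatives, such as Rabin (1993), allow this dependence.

**Corollary 4.** *Consider a UG with finitely many offers.*

*(i) Suppose that a consistent individual strictly prefers to accept $t$ when it is forced, but rejects it in the UG, where $p(t)>0$. Then she has a moral concern.*

*(ii) For every function $D$, there is a consistent individual with dictator utility $D$, and with $K$ increasing in both payments, who rejects every offer with $p(t)>0$ other than her own.*

Hence spite, as measured in dictator games, is not necessary for rejections. For example, let $D=m_1$ and $2K=(m_1+m_2)/3$. This individual maximizes her own money in every dictator game. Yet $A(t,w-t)=t-w/3$. Among the offers that she considers possible and would not make, she rejects all those below one third of the pie.

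## 4 Types of punishers

JR evaluate inequality on realized payoffs. Their model is therefore the case of (3) with
$$A=(1-\kappa)v(m_1)-\alpha\,[v(m_2)-v(m_1)]^+-\beta\,[v(m_1)-v(m_2)]^+,\qquad 2K=\kappa\,[v(m_1)+v(m_2)].$$
Let $v$ be continuous and $\kappa\in[0,1)$. Rejecting gives $A=D=0$. Accepting an offer $t\in(0,w/2]$ gives
$$A=(1-\kappa)v(t)-\alpha\,[v(w-t)-v(t)],$$
$$D=(1+\kappa)v(t)-(\alpha-\kappa)\,[v(w-t)-v(t)].$$

The first expression is negative for some such offer if and only if $\alpha>0$. This is the condition in JR's Corollary 1. The second is negative for some such offer if and only if $\alpha>\kappa$. There are thus three types:

- A *non-punisher* ($\alpha\le0$) accepts all these offers.
- A *reciprocal punisher* ($0<\alpha\le\kappa$) rejects sufficiently low offers that she would not make, but accepts them when they are forced.
- A *spiteful punisher* ($\alpha>\kappa$) rejects sufficiently low offers even when they are forced.

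Table 1 classifies JR's finite mixture estimates. It uses point estimates and is not a statistical test.

**Table 1.** Classification of the estimates in JR's Table 2.

| | Share | $\alpha$ | $\kappa$ | Type |
|---|---|---|---|---|
| One type | 1.00 | 0.14 | 0.22 | Reciprocal punisher |
| Three types: Type 1 | 0.29 | 0.13 | 0.26 | Reciprocal punisher |
| Three types: Type 2 | 0.33 | −0.02 | 0.22 | Non-punisher |
| Three types: Type 3 | 0.38 | 0.28 | 0.19 | Spiteful punisher |

JR associate Types 1 and 3 with the prosocial and spiteful punishers of Brañas-Garza et al. (2014), and distinguish them by their degree of spite. Table 1 suggests that they differ in kind. Only Type 3 would pay to reduce the payoff of a better-off person who had no choice. This yields a new prediction: under role uncertainty, replacing the proposer's decision by a random device should eliminate the rejections of Type 1, but not all those of Type 3.

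## 5 Conclusions

We asked which motives are compatible with four consistency conditions on choice in finite symmetric games. With two players, the answer is a social preference and a universalization concern, added together. With more players, there is one term for each scenario in which groups act alike. Three further conditions, and the absence of complete indifference, lead to *homo moralis* with a single degree of morality.

For the UG, the characterization separates the two motives without functional forms. If a consistent individual rejects an offer that she considers possible and would strictly prefer to accept when forced, morality is involved.

Our conditions are imposed on all finite symmetric games, and we make no claim for smaller domains or for asymmetric games. Whether people satisfy the conditions is an empirical question, which Corollaries 1 and 2 make testable.

## Appendix A. Mathematical proofs

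### A.1 Proofs of the lemmas

By induction and Assumption 1, Assumption 3 extends to compounds of finitely many games with positive weights. With Assumption 2, this gives the following fact.

**(∗)** Let $T$ be a set of strategies in a compound of $G_1,\dots,G_J$. Take a belief supported in $T$, with marginals $\mu_1,\dots,\mu_J$. If $T\cap\prod_iC(G_i,\mu_i)$ is nonempty, it is the chosen set in the restriction to $T$.

*Proof of Lemma 1.* Let $E_T$ be the game with strategy set $T$ in which everyone always receives zero.

**Claim:** $C(E_T,\nu)=T$ for every belief $\nu$.

Let $B=C(E_T,\nu)$. Compound $E_T$ with itself, and take the belief that puts probability $\nu(x)$ on $(x,x)$. The chosen set is $B\times B$. If $|B|\ge2$, some off-diagonal pair is chosen. Exchanging two off-diagonal pairs preserves the game and the belief, so by Assumption 1 all of them are chosen, and $B=T$. Thus, in any zero game, either one strategy or every strategy is chosen.

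Now suppose that $|B|=1<|T|$. By Assumption 1, both strategies are chosen in $E_{\{1,2\}}$ under the uniform belief. Its compound with $E_T$, under the product belief, is a zero game in which exactly two of at least four strategies are chosen. This contradiction proves the claim.

Restrict $\frac12G\oplus\frac12E_{S'}$ to $\{(\varphi x,x):x\in S'\}$, and put probability $\mu'(x)$ on $(\varphi x,x)$. By (∗) and the claim, $(\varphi x,x)$ is chosen if and only if $\varphi x\in C(G,\mu)$. Up to renaming, this restricted game is $\frac12G'\oplus\frac12E_{\{1\}}$. By Assumptions 1 and 3, $(\varphi x,x)$ is therefore chosen if and only if $x\in C(G',\mu')$. ∎

**Sampling without replacement.** Let $\mu$ be uniform on distinct strategies $y_1,\dots,y_N$, with $N\ge n$. Let $\hat g_\tau(x)$ be the average of $g(x^{k_0},y_{j_1}^{k_1},\dots,y_{j_r}^{k_r})$ over all lists of *distinct* indices. Conditioning on which of $Y_1,\dots,Y_r$ coincide gives
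$$g_\tau(x,\mu)=q_\tau\,\hat g_\tau(x)+\sum_{\tau',\sigma}q_{\tau,\tau',\sigma}\;\sigma\hat g_{\tau'}(x). \tag{4}$$
Here $\sigma$ ranges over permutations, and $\tau'$ over scenarios with fewer blocks than $\tau$. The coefficients are nonnegative and sum to one. Given $n$ and $N$, they do not depend on the game or on $x$. Moreover, $q_\tau>0$, since it is the probability that all draws differ.

Equation (4) defines a linear map $L_N$ on lists of signed measures, with $\Phi(x,\mu)=L_N(\hat g_\tau(x))_\tau$. This map is triangular in the number of blocks, with positive diagonal. Hence it is injective.

*Proof of Lemma 2.* Suppose that $a$ is chosen and $b$ is not. By Lemma 1, we may add duplicates and move the belief onto them, so that $\mu$ is uniform on $N\ge n$ strategies $y_1,\dots,y_N$, all different from $a$ and $b$. This leaves the prospects unchanged. Since $L_N$ is injective, $\hat g_\tau(a)=\hat g_\tau(b)$ for all $\tau$.

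**Step 1: Reshuffling.** Form the equally weighted compound of $N!$ copies of $G$, indexed by the permutations $\psi$ of $\{1,\dots,N\}$. Let $\mathbf a$ play $a$ in every copy, and let $\mathbf b$ play $b$ in every copy. Let $\mathbf y_j$ play $y_{\psi(j)}$ in copy $\psi$. The uniform belief on $\mathbf Y=\{\mathbf y_1,\dots,\mathbf y_N\}$ has marginal $\mu$ in every copy. Let $G^*$ be the restriction to $\{\mathbf a,\mathbf b\}\cup\mathbf Y$. By (∗), $\mathbf a$ is chosen in $G^*$ and $\mathbf b$ is not.

For distinct $j_1,\dots,j_r$, the profile $(\mathbf a^{k_0},\mathbf y_{j_1}^{k_1},\dots,\mathbf y_{j_r}^{k_r})$ yields $\hat g_\tau(a)$, and likewise for $\mathbf b$. Every profile in $(\{\mathbf a\}\cup\mathbf Y)^n$ that contains $\mathbf a$ is a permutation of one of these. Therefore, replacing $\mathbf a$ by $\mathbf b$ throughout such a profile does not change its outcome.

**Step 2: A cycle.** Define a game $\tilde G$ on $\{c_1,c_2,c_3\}\cup\mathbf Y$, with indices taken modulo 3. On profiles from $T_i=\{c_i,c_{i+1}\}\cup\mathbf Y$, copy $G^*$, with $c_i$ in place of $\mathbf a$ and $c_{i+1}$ in place of $\mathbf b$. By Step 1, these definitions agree where they overlap. Profiles containing all three $c_i$ pay everyone zero. This game is symmetric.

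Take the uniform belief on $\mathbf Y$. By Assumption 1, in each $\tilde G|T_i$ the strategy $c_i$ is chosen and $c_{i+1}$ is not. The chosen set of $\tilde G$ meets some $T_i$, so by Assumption 2 it contains $c_i$. But $c_i\in T_{i-1}$, so Assumption 2 implies that $c_i$ is chosen in $\tilde G|T_{i-1}$. This is a contradiction. ∎

**Test games.** Let $V$ be the vector space of lists $\xi=(\xi_\tau)_\tau$ of finitely supported signed measures of total mass zero, with each $\xi_\tau$ invariant under $H_\tau$. Differences of prospects lie in $V$. For a finite nonempty permutation-invariant set $F$ of allocations, let $V_F$ be the finite-dimensional subspace of lists supported in $F$. Any finitely many elements of $V$ lie in a common $V_F$. Let $e$ be the uniform lottery on $F$, and let $\mathbf e=(e,\dots,e)$.

**Lemma 3.** *For all $\xi,\xi'$ in a neighborhood of zero in $V_F$, there is a game $\Gamma(\xi,\xi')$ with strategies $c,d,y_1,\dots,y_n$ such that, under the uniform belief $\nu$ on the $y_j$,*
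$$\Phi(c,\nu)=\mathbf e+\xi,\qquad\Phi(d,\nu)=\mathbf e+\xi',\qquad\Phi(y_j,\nu)=\mathbf e.$$
*Its lotteries are supported in $F$ and depend continuously on $(\xi,\xi')$.*

*Proof.* Take small $\zeta,\zeta'\in V_F$. To a profile $\sigma(c^{k_0},y_{j_1}^{k_1},\dots,y_{j_r}^{k_r})$ with distinct indices, assign the lottery $e+\sigma\zeta_\tau$. This is well defined. Indeed, two descriptions of the same profile have the same $\tau$, and their permutations satisfy $\sigma^{-1}\sigma'\in H_\tau$. Do the same for $d$ with $\zeta'$. Assign $e$ to profiles that contain both $c$ and $d$, or neither.

The game is symmetric. By (4), the prospects are $\mathbf e+L_n\zeta$, $\mathbf e+L_n\zeta'$ and $\mathbf e$. In particular, $L_n$ maps $V_F$ into itself. Being injective, it is invertible on $V_F$. Set $\zeta=L_n^{-1}\xi$ and $\zeta'=L_n^{-1}\xi'$. ∎

### A.2 Proofs of the propositions

*Proof of Proposition 1.* In a compound game, for any belief $\eta$ with marginals $\mu$ and $\mu'$,
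$$\Phi\big((x,x'),\eta\big)=\lambda\Phi(x,\mu)+(1-\lambda)\Phi(x',\mu'). \tag{5}$$
Hence (2) satisfies Assumption 3. It satisfies Assumptions 1, 2 and 4 because $U(x,\mu)$ does not depend on names, involves only $x$ and $\operatorname{supp}\mu$, and is continuous in $(g,\mu)$. Conversely, let $C$ be consistent.

**Step 1: Revealed comparisons.** Let $Q\subseteq V$ consist of the vectors $\gamma[\Phi(a,\mu)-\Phi(b,\mu)]$, where $\gamma>0$, $G$ is any game, $\mu$ is rational-valued, $a\in C(G,\mu)$ and $b\in S$. Let $Q^\circ$ consist of those that can be obtained with $b\notin C(G,\mu)$.

Given two such vectors, with factors $\gamma$ and $\gamma'$, compound their games with $\lambda=\gamma/(\gamma+\gamma')$ and take the product belief. Assumption 3 and (5) give
$$Q+Q\subseteq Q,\qquad Q+Q^\circ\subseteq Q^\circ.$$
Lemma 2 says that $0\notin Q^\circ$. Consequently, $\xi\in Q^\circ$ implies $-\xi\notin Q$. This step does not use Assumption 4.

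**Step 2: A linear functional.** Consider $\Gamma(\xi,0)$ for small $\xi\in V_F$. If $c$ is chosen, then $\xi\in Q$. Otherwise a strategy with prospect $\mathbf e$ is chosen, so $-\xi\in Q^\circ$ and $\xi\notin Q$. Thus $\xi\in Q$ if and only if $c$ is chosen. Since $Q$ is a cone, it follows that $Q\cup(-Q)=V$ and, by Assumption 4, that each $Q\cap V_F$ is closed.

Write $\xi\succsim\xi'$ if $\xi-\xi'\in Q$. We use the theorem of Herstein and Milnor (1953). It states that a complete and transitive relation on a convex set has an affine representation if (a) indifference is preserved by mixing both sides equally with a third point, and (b) upper and lower contour sets are closed along every segment. Our relation has these properties. Hence there is a linear functional $\ell$ on $V$ with $Q=\{\ell\ge0\}$. By Step 1, $\ell>0$ on $Q^\circ$.

Let $\xi^{\tau,m}\in V$ have $\tau$-component equal to the uniform lottery on the $H_\tau$-orbit of $m$ minus $\delta_0$, and all other components zero. Set $u_\tau(m)=\ell(\xi^{\tau,m})$, which is $H_\tau$-invariant. Every $\xi\in V$ equals $\sum_{\tau,m}\xi_\tau(m)\,\xi^{\tau,m}$, so $\ell(\xi)=\sum_\tau u_\tau(\xi_\tau)$.

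Define $U$ from these functions. Under a rational-valued belief, a chosen strategy has weakly higher utility than every strategy, and strictly higher utility than every unchosen one. This proves (2) for such beliefs.

**Step 3: Arbitrary beliefs.** If $\ell=0$, everything is chosen under rational-valued beliefs, and hence under all beliefs by Assumption 4. Suppose that $\ell\neq0$. Approximating a belief by rational-valued ones and using Assumption 4 shows that a *unique* maximizer of $U$ is always chosen.

Fix $G$ and $\mu$. Let $a$ be any chosen strategy and $b$ any maximizer of $U(\cdot,\mu)$. Take a small $\xi$ with $\ell(\xi)>0$. For $|\varepsilon|\le\frac12$, let $J_\varepsilon$ be the restriction of $\frac12G\oplus\frac12\Gamma(\xi,(1+\varepsilon)\xi)$ to
$$\{(a,c),(b,d)\}\cup\big(\operatorname{supp}\mu\times\{y_1,\dots,y_n\}\big),$$
with belief $\mu\otimes\nu$. By (5), $(b,d)$ is the unique maximizer in $J_\varepsilon$ whenever
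$$U(b,\mu)-U(a,\mu)+\varepsilon\,\ell(\xi)>0.$$

Suppose that $U(b,\mu)>U(a,\mu)$. Then this inequality holds for some $\varepsilon<0$, so $(b,d)$ is chosen. But for $\varepsilon<0$ only $c$ is chosen in the test game, so by (∗) only $(a,c)$ is chosen in $J_\varepsilon$. This contradiction shows that $a$ is a maximizer.

The inequality now holds for every $\varepsilon>0$. By Assumption 4, $(b,d)$ is chosen in $J_0$. Since $a$ and $c$ are chosen in the components of $J_0$, (∗) applies and gives $b\in C(G,\mu)$. This proves (2).

**Step 4: Uniqueness.** Let $(u'_\tau)$ be another invariant representation, with functional $\ell'$ on $V$. The test games show that $\{\ell'\ge0\}=Q=\{\ell\ge0\}$. Hence $\ell'=\gamma\ell$ for some $\gamma>0$. Evaluating at $\xi^{\tau,m}$ gives $u'_\tau(m)-u'_\tau(0)=\gamma u_\tau(m)$.

For $n=2$, the two scenarios correspond to the profiles $(x,Y_1)$ and $(x,x)$. The group $H_\tau$ is trivial for the first and contains the swap for the second. This gives (3). ∎

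*Proof of Proposition 2.* **Part (i).** Let $g_k(x,\mu)$ be the lottery of scenario $(k;1,\dots,1)$. If $\bar y$ is the mixture $\mu$, replacing its copies one at a time gives $g(x^k,\bar y^{\,n-k})=g_k(x,\mu)$. Hence the stated utility satisfies Assumption 5. It satisfies Assumption 6 because the utility of each strategy $x$ is an average of values $\pi(s)$ with $s_1=x$. We prove the converse in two steps.

**Step 1: Mixing.** Start from (2). Let $A_k$ be the sum of the $u_\tau$ with $k_0=k$. Put
$$U'(x,\mu)=\sum_{k=1}^nA_k\big(g_k(x,\mu)\big),$$
and let $\ell'$ be the associated functional on $V$. If $\bar y$ is the mixture $\mu$, then $U(x,\delta_{\bar y})=U'(x,\mu)$.

Add to $\Gamma(\xi,0)$ a strategy $\bar y$ whose users draw independently from $\nu$. Its prospect under $\nu$ is $\mathbf e$. In this game, $c$ is chosen under $\nu$ if and only if $\ell(\xi)\ge0$. It is chosen under $\delta_{\bar y}$ if and only if $\ell'(\xi)\ge0$. By Assumption 5, $\ell'$ is a positive multiple of $\ell$, so $U'$ represents the rule. For $n=2$, we have $U'=U$ without Assumption 5.

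**Step 2: Monotonicity.** Fix $k$. Let $\zeta$ be a finitely supported signed measure of mass zero, invariant under the permutations that preserve $\{1,\dots,k\}$. Put $f(\zeta)=\sum_m\zeta(m)v(m_1)$. Put $h(\zeta)=\sum_m\zeta(m)v(m_n)$ if $k<n$, and $h(\zeta)=0$ if $k=n$.

Choose $F$ to contain the support of $\zeta$. Consider the game on $\{c,d,y\}$ with outcome $e+\varepsilon\sigma\zeta$ at $\sigma(c^k,y^{n-k})$, and $e$ elsewhere. The belief is $\delta_y$. At $\varepsilon=0$, every strategy is chosen. For small $\varepsilon>0$, the utility of $c$ exceeds that of $d$ and $y$ by $\varepsilon A_k(\zeta)$. Material payoffs change only at the profiles $\sigma(c^k,y^{n-k})$, by $\varepsilon f(\zeta)$ for users of $c$ and by $\varepsilon h(\zeta)$ for users of $y$. Assumption 6 gives two implications:

- If $f(\zeta)\ge0$ and $h(\zeta)\le0$, then $c$ remains chosen, so $A_k(\zeta)\ge0$.
- If $f(\zeta)\le0$ and $h(\zeta)\le0$, then $d$ remains chosen, so $A_k(\zeta)\le0$.

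If $f(\zeta)=0$, both implications apply to $\zeta$ or both apply to $-\zeta$, so $A_k(\zeta)=0$. Hence $A_k(\zeta)=\omega_{k-1}f(\zeta)$ for some constant $\omega_{k-1}$. Taking $\zeta_k=\delta_{(1^k,0^{n-k})}-\delta_0$ in the first implication shows that $\omega_{k-1}\ge0$. Taking $\zeta=g_k(x,\mu)-\delta_0$ shows that $U'=\sum_j\omega_j\pi_j$ up to a constant. The weights are not all zero, since the rule does not always choose everything. We normalize them to sum to one.

**Part (ii).** Write the weights for $n$ players as $\binom{n-1}{j}\theta^n_j$, and let $p=\nu(1)$. Conditioning on whether the outsider is one of those who copy her, the utility of $(x,\iota)$ in $G^+$ is
$$\frac{n}{n+1}\sum_{j=0}^{n-1}\binom{n-1}{j}\big[\iota\,\theta^{n+1}_{j+1}+p\,\theta^{n+1}_j\big]\,\pi_j(x,\mu). \tag{6}$$
With binomial weights and $\iota=1$, this is a positive multiple of the utility of $x$ in $G$. Hence Assumption 7 holds.

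Conversely, suppose that Assumption 7 holds. Since $\pi_j\ge0$, the strategy $(x,1)$ is chosen whenever $x$ maximizes (6) with $\iota=1$. Every such $x$ must then be chosen in $G$.

Apply this to games on $\{c,y\}$ with belief $\delta_y$, outcome $e$ at $y^n$, and outcomes $e+\varepsilon_k\sigma\zeta_k$ at $\sigma(c^k,y^{n-k})$. As the small numbers $\varepsilon_k$ vary, the differences $(\pi_j(c,\delta_y)-\pi_j(y,\delta_y))_j$ fill a neighborhood of zero in $\mathbb R^n$. Thus the half-space defined by the weights in (6) is contained in the one defined by the $n$-player weights. Both weight vectors are nonzero, so $(\theta^{n+1}_{j+1}+p\,\theta^{n+1}_j)_j$ is proportional to $\theta^n$.

Using two values of $p$, we find constants $\kappa_n$ and $\kappa'_n$ such that
$$\theta^{n+1}_{j+1}=\kappa_n\theta^n_j,\qquad\theta^{n+1}_j=\kappa'_n\theta^n_j,\qquad j=0,\dots,n-1. \tag{7}$$
The weights sum to one, so Pascal's rule gives $\kappa'_n=1-\kappa_n$.

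Set $\kappa=\theta^2_1$. Suppose that $\theta^n_j=\kappa^j(1-\kappa)^{n-1-j}$, which holds for $n=2$. For $j\le n-2$, (7) gives $\kappa_n\theta^n_j=(1-\kappa_n)\theta^n_{j+1}$, that is,
$$\kappa^j(1-\kappa)^{n-2-j}(\kappa_n-\kappa)=0.$$
With the convention $0^0=1$, the factor $\kappa^j(1-\kappa)^{n-2-j}$ is positive for some $j$. Hence $\kappa_n=\kappa$, and (7) completes the induction. ∎

### A.3 Proofs of the corollaries

*Proof of Corollary 1.* One direction follows from Proposition 1. For the other, take a rule that satisfies Assumptions 1–3 and agrees with the data. Consider the finitely many vectors $\Phi(a,\mu)-\Phi(b,\mu)$ in the data with $a$ chosen. Call such a vector *strict* if $b$ is not chosen. By Step 1 of the proof of Proposition 1, no nonnegative combination of these vectors with positive weight on a strict one is zero.

By Motzkin's theorem of the alternative, some linear functional on their span is then nonnegative on all of them and positive on the strict ones. Extend it to $V$, and define the $u_\tau$ as in Step 2 of that proof. ∎

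*Proof of Corollary 2.* Substituting (1) in (3) and using the symmetry of $K$,
$$2U(x,\mu)=\sum_op(o)\,A\big(z(o,\rho_x(o))\big)+2K\big(z(o_x,\rho_x(o_x))\big)+\sum_y\mu(y)\,A\big(\sigma z(o_x,\rho_y(o_x))\big). \tag{8}$$
Given $o_x$, this is additively separable in her replies, which proves the first two statements. A forced offer has $o=o_x$ and $p(o)=1$, so the reply maximizes $D$. A game with randomly drawn offers is a compound of games with forced offers, so Assumption 3 applies. ∎

*Proof of Corollary 3.* If $K$ is constant, Corollary 2 shows that every reply to an offer with $p(o)>0$ maximizes $D$. Hence she is not reciprocal.

For the remaining claims, note that $K$ is symmetric and $D$ is not, so
$$A-A\circ\sigma=D-D\circ\sigma\not\equiv0. \tag{9}$$
Choose allocations $m$ and $m'$ with $D(\sigma m')>D(\sigma m)$. Given lotteries $z_1$ and $z_2$, consider a game with two offers. Offer $o$ has replies $i=1,2$, which yield $(1-\varepsilon)\delta_m+\varepsilon z_i$. Offer $o'$ has one reply, which yields $m'$. Take a belief with $p(o)=1$.

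As $\varepsilon\to0$, (8) tends to $A(m)+D(\sigma m)$ for strategies that offer $o$. It tends to $A(m)+D(\sigma m')$ for those that offer $o'$. For small $\varepsilon>0$ she therefore offers $o'$, and her chosen replies to $o$ are exactly those that maximize $A(z_i)$. When $o$ is forced, they are exactly those that maximize $D(z_i)$.

Her replies thus determine each of $A$ and $D$ up to a positive affine transformation. Equation (9) fixes their relative scale, which identifies $K=(D-A)/2$.

If she is not reciprocal, then $A(z_1)\ge A(z_2)$ implies $D(z_1)\ge D(z_2)$ for all lotteries. Hence $D=\gamma A$ plus a constant, for some $\gamma\ge0$. By (9), $\gamma=1$, so $K$ is constant. ∎

*Proof of Corollary 4.* If $K$ were constant, her reply to $t$ would maximize $D$ by Corollary 2, and she would accept. This proves (i).

For (ii), set $2K=\gamma(m_1+m_2)$ and $A=D-2K$. Choose $\gamma>0$ so that $\gamma w>D(t,w-t)-D(0,0)$ for every offer $t$. Then $A(t,w-t)<A(0,0)$ for every offer, and the claim follows from Proposition 1 and Corollary 2. ∎
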